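\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}{R[g(x;\theta_*)\,|\,g(x;\hat\theta)]}

\title{MLE convergence speed to information projection: Expanding the risk without expanding the estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a parametric model that need not contain the true distribution, Sheena expanded the expected Kullback--Leibler divergence between the information projection and the distribution fitted by the maximum likelihood estimator (MLE), with an explicit $n^{-2}$ term and an error $O(n^{-3})$. A short proof of this expansion is given. The usual first step, solving the likelihood equation to third order, is omitted. Instead, the factor theorem turns that equation into an exact identity, which replaces the estimation error by the mean score in any polynomial at the cost of terms of higher degree. Four uses of this identity, together with the moments of a sample mean, give the whole formula. The argument also justifies the order of the error and shows what regularity this order requires.
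\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62F12; Secondary 60F99

\section{Introduction}

When data come from a distribution outside the model, maximum likelihood aims at the member of the model nearest to that distribution, the information projection. The expected divergence between this target and the fitted distribution is the estimation risk. Theorem 1 of Sheena \cite{Sheena} gives this risk to order $n^{-2}$, and it is the basis of the sample size criterion proposed there. Its proof has three stages:
\begin{enumerate}
\item the likelihood equation is substituted into itself until the MLE is approximated by a cubic polynomial in sample means;
\item products of two, three and four copies of this polynomial are multiplied out;
\item the expectations of sixteen types of terms are calculated one by one.
\end{enumerate}

The first two stages are the customary route to such results. It was taken by Gusev \cite{Gusev} for a scalar parameter, by Rilstone, Srivastava and Ullah \cite{RSU} for estimating equations, and by Sheena \cite{Sheena2} for the risk in a well-specified model. Alternatively, the estimator may be approximated by a smooth function of sample means through the implicit function theorem (Bhattacharya and Ghosh \cite{BG}), or treated by a von Mises expansion (Konishi and Kitagawa \cite{KK}, Withers and Nadarajah \cite{WN}). The higher derivatives of an implicit function must then be calculated, and a separate argument is needed to bound the expected remainder.

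The proof below removes the first two stages. It needs no higher-order stochastic expansion of the MLE, no implicit function and no truncation. The likelihood equation has the form $h-e=(\text{terms of degree at least two})$, where $h$ is the normalized estimation error and $e$ is the mean score. For a polynomial $F$, the difference $F(h)-F(e)$ is a combination of the components of $h-e$, so the equation raises its degree. Terms of degree five are negligible in expectation. Working down from degree five to degree two yields the risk, and the third stage reduces to one standard counting formula.

The factorization is the elementary one known as Hadamard's lemma. Using an estimating equation to make a target less sensitive to an estimated parameter is also the idea of Neyman orthogonalization; see Bonhomme et al.\ \cite{BJNW} for a higher-order version, developed for debiasing. The risk formula is Sheena's, and the contribution here is the proof.

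\subsection{Framework}

Let $\{g(x;\theta)\,|\,\theta\in\Theta\}$, with $\Theta\subset\mathbb{R}^p$ open, be a family of densities with respect to $d\mu$. Let $X,X_1,\ldots,X_n$ be i.i.d.\ with density $g(x)$. Expectations under $g(x)$ and $g(x;\theta_*)$ are written $E$ and $E_{\theta_*}$. The parameter $\theta_*$ of the information projection and the MLE $\hat\theta$ satisfy
\[
E[\partial_i\log g(X;\theta_*)]=0,\qquad \partial_i\bar\ell(\hat\theta)=0,\qquad i=1,\ldots,p,
\]
where $\partial_i=\partial/\partial\theta^i$ and $\bar\ell(\theta)\triangleq n^{-1}\sum_{\nu=1}^n\log g(X_\nu;\theta)$. The estimation risk is
\[
\risk\triangleq E[K(\hat\theta)],\qquad
K(\theta)\triangleq\int g(x;\theta_*)\log\frac{g(x;\theta_*)}{g(x;\theta)}\,d\mu .
\]
As in \cite{Sheena}, it is understood that the expected Hessian of $\log g(X;\theta)$ at $\theta_*$ is invertible, that $K$ may be differentiated under the integral sign, and that Taylor's formula applies on the segment from $\theta_*$ to $\hat\theta$. Five derivatives are used.

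Section \ref{sec:risk} states the expansion for a general model and for an exponential family. The proofs are in Section \ref{sec:app}; that of the main theorem is contained in Section \ref{sec:proof}.

\section{Estimation Risk for General Model and Exponential Family}
\label{sec:risk}

\subsection{Estimation Risk for General Model}

Let $\ell_i,\ell_{ij},\ldots$ be the partial derivatives of $\log g(X;\theta)$ at $\theta_*$. The notation of \cite{Sheena} is kept:
\[
g_{ij}\triangleq E[\ell_i\ell_j],\quad
\tilde g_{ij}\triangleq-E[\ell_{ij}],\quad
g^*_{ij}\triangleq-E_{\theta_*}[\ell_{ij}],\quad
\tau_{ijk}\triangleq E_{\theta_*}[\ell_{ijk}],\quad
\tau_{ijkl}\triangleq E_{\theta_*}[\ell_{ijkl}].
\]
The first three form the matrices $G,\tilde G,G^*$, and $\tilde G^{-1}=(\tilde g^{ij})$. The letter $L$ denotes a moment under $g(x)$, with the indices of one higher derivative enclosed in parentheses. Thus $L_{ijk}=E[\ell_i\ell_j\ell_k]$, $L_{(ij)k}=E[\ell_{ij}\ell_k]$, $L_{(ijk)}=E[\ell_{ijk}]$, and so on.

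Throughout, \emph{a subscript that occurs twice in a term is contracted with $\tilde G^{-1}$}. For instance, $x_iy_i$ means $\sum_{i,i'}\tilde g^{ii'}x_iy_{i'}$, and $\tilde g_{ij}x_j=x_i$. Put $\ip{x}{y}\triangleq g^*_{ij}x_iy_j$ and $\tau(x,y,w)\triangleq\tau_{ijk}x_iy_jw_k$, and define $\tau$ with four arguments in the same way.

Let $z$ be the array of centered sample means
\[
z_I\triangleq\partial_I\bar\ell(\theta_*)-E[\ell_I],
\]
where $I$ runs over the strings of one to four indices. Let
\[
e\triangleq(z_1,\ldots,z_p),\qquad h\triangleq\tilde G(\hat\theta-\theta_*).
\]
Taylor's formula for $\partial_i\bar\ell(\hat\theta)=0$ reads
\begin{equation}
\label{score}
h-e=a(h)+b(h)+r,
\end{equation}
where
\begin{align*}
a_i(u)&\triangleq z_{ij}u_j+\tfrac12L_{(ijk)}u_ju_k,\\
b_i(u)&\triangleq \tfrac12z_{ijk}u_ju_k+\tfrac16L_{(ijkl)}u_ju_ku_l,\\
r_i&\triangleq \tfrac16z_{ijkl}h_jh_kh_l+U_{ijklm}h_jh_kh_lh_m .
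\end{align*}
Since $K$ attains its minimum $0$ at $\theta_*$, Taylor's formula also gives
\begin{equation}
\label{loss}
K(\hat\theta)=\tfrac12\ip hh-\tfrac16\tau(h,h,h)-\tfrac1{24}\tau(h,h,h,h)+\rho,
\qquad \rho\triangleq V_{ijklm}h_ih_jh_kh_lh_m .
\end{equation}
Here $U$ and $V$ consist of the fifth derivatives of $\bar\ell/4!$ and $K/5!$ at intermediate points. Two conditions are considered, in which ``bounded'' refers to $n\to\infty$.
\begin{description}
\item[(C1)] $\sqrt n\,h$, $\sqrt n\,z$ and $U$ have bounded tenth moments.
\item[(C2)] For some constant arrays $\bar U$ and $\bar V$, the arrays $\sqrt n\,(U-\bar U)$ and $\sqrt n\,(V-\bar V)$ have bounded second moments.
\end{description}

The theorem in \cite{Sheena} is stated without hypotheses. Condition (C1) is the moment condition imposed during its proof, with the unspecified order of the moments fixed at ten. Condition (C2) is a smoothness requirement on the two Taylor remainders, which are discarded there without an estimate. It holds if the $\ell_{ijklm}$ have finite variances and the sixth derivatives of $\bar\ell$ and $K$ are dominated on the segment by a variable $M_n$ with bounded fourth moment. Indeed, $U$ and $V$ then differ from their values at $\theta_*$, which are a sample mean and a constant, by at most a constant times $M_n|h|$.

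The following sums over three pairings occur in the result, with $I$ a pair or a triple of indices:
\begin{align*}
N_{ijkl}&\triangleq g_{ij}g_{kl}+g_{ik}g_{jl}+g_{il}g_{jk},\\
N_{(I)jkl}&\triangleq L_{(I)j}g_{kl}+L_{(I)k}g_{jl}+L_{(I)l}g_{jk},\\
N_{(ij)(kl)st}&\triangleq (L_{(ij)(kl)}-\tilde g_{ij}\tilde g_{kl})g_{st}+L_{(ij)s}L_{(kl)t}+L_{(ij)t}L_{(kl)s}.
\end{align*}

\begin{theo}
\label{main}
Under (C1) and (C2),
\begin{equation}
\label{expan}
\risk=\frac1{2n}\mathrm{tr}\bigl(\tilde G^{-1}G\tilde G^{-1}G^*\bigr)+\frac{c}{n^2}+O(n^{-3}),
\end{equation}
where
\begin{equation}
\label{coef}
\begin{split}
c={}&g^*_{ij}\bigl(L_{(jl)il}+\tilde g_{jl}g_{il}+\tfrac12L_{(jlm)}L_{ilm}\bigr)\\
&+g^*_{ij}\bigl(N_{(jl)(ls)is}+\tfrac12L_{(lst)}N_{(jl)ist}+L_{(jlm)}N_{(ls)ims}+\tfrac12L_{(jlm)}L_{(lst)}N_{imst}\bigr)\\
&+g^*_{ij}\bigl(\tfrac12N_{(jlm)ilm}+\tfrac16L_{(jlms)}N_{ilms}\bigr)\\
&+g^*_{ij}\bigl(\tfrac12N_{(il)(js)ls}+\tfrac12L_{(jst)}N_{(il)lst}+\tfrac18L_{(ilm)}L_{(jst)}N_{lmst}\bigr)\\
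&-\tfrac16\tau_{ijk}L_{ijk}\\
&-\tau_{ijk}\bigl(\tfrac12N_{(is)sjk}+\tfrac14L_{(ist)}N_{stjk}\bigr)\\
&-\tfrac1{24}\tau_{ijkl}N_{ijkl}.
\end{split}
\end{equation}
Under (C1) alone, \eqref{expan} holds with $E[\omega]$ added to its right-hand side, where
\[
\omega\triangleq\tfrac12\ip{h+e}{r}+\rho .
\]
\end{theo}
\begin{proof}
The proof occupies Section \ref{sec:proof}.
\end{proof}

Formula \eqref{expan} is formula (14) of \cite{Sheena}. There the factors $\tilde g^{ij}$ and the sums $N$ are written out, and terms that are equal by the symmetry of $g^*_{ij}$ or $\tau_{ijk}$ are listed separately, so that $c$ has 28 summands. Numbered in their printed order, they correspond to the lines of \eqref{coef} as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Line & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
Summands & 1--4 & 5--8, 11--14 & 9, 10, 15, 16 & 17--20 & 21 & 22--27 & 28\\ \hline
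\end{tabular}
\end{center}

The last assertion of the theorem determines exactly when the expansion is valid under the moment condition of \cite{Sheena}: it is valid if and only if $E[\omega]=O(n^{-3})$. If $V$ has bounded second moments, counting orders gives $E|\omega|=O(n^{-5/2})$, which is as much as the order count in \cite{Sheena} provides. The following example shows that some further condition, such as (C2), is unavoidable for $O(n^{-3})$. It is not used in the proof.

\medskip
\noindent
-- \textit{Example 1: Perturbed normal location model} --

Let $x=(y,w,d)\in\mathbb{R}\times(0,\infty)\times\{0,1\}$, $\theta\in\mathbb{R}$, and
\[
\phi(w,\theta)\triangleq\int_0^\theta t^4\tanh(wt)\,dt .
\]
In the model, $y\sim N(\theta,1)$ and $\log w\sim N(0,1)$ are independent, and $P(d=1\,|\,y,w)=\frac12\exp(-\phi(w,\theta))$. Under the true distribution, $y\sim N(0,1)$, $\log w$ is an independent exponential variable with mean $2$, and $d=1$. The model is infinitely differentiable, (C1) holds with moments of every order, and the right-hand side of \eqref{expan} is $(2n)^{-1}+O(n^{-3})$. However, as shown in Section \ref{sec:example}, there is $\gamma>0$ such that
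\begin{equation}
\label{counter}
\risk\le\frac1{2n}-\gamma n^{-11/4}+O(n^{-4}).
\end{equation}

\subsection{Estimation Risk for Exponential Family}

Suppose that $g(x;\theta)=\exp\bigl(\sum_i\theta^i\xi_i(x)-\Psi(\theta)\bigr)$. Let $\kappa$ and $\kappa^*$ denote the cumulants of $\xi(X)$ under $g(x)$ and $g(x;\theta_*)$, respectively. Theorem \ref{main} then reduces to Corollary 1 of \cite{Sheena}.

\begin{coro}
For an exponential family satisfying (C1) and (C2),
\begin{equation}
\label{expan_exp}
\begin{split}
&\risk=\frac1{2n}\mathrm{tr}\bigl(\tilde G^{-1}G\bigr)\\
&\qquad+\frac1{24n^2}\bigl(-8\kappa^*_{ijk}\kappa_{ijk}+9\kappa^*_{ijk}\kappa^*_{ilm}N_{jklm}-3\kappa^*_{ijkl}N_{ijkl}\bigr)+O(n^{-3}).
\end{split}
\end{equation}
\end{coro}
\begin{proof}
The reduction is carried out in Section \ref{sec:coro}.
\end{proof}

\section{Appendix}
\label{sec:app}

\subsection{Proof of \eqref{expan}}
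\label{sec:proof}

Only (C1) is assumed until the final paragraph. The first lemma is classical (see, e.g., \cite{McCullagh}).

\begin{lemm}
\label{moments}
Let $Y_1,\ldots,Y_5$ be centered functions of $X$ with finite fifth moments, and let $\bar Y_j$ be their sample means. With $\sigma_{jk}=E[Y_jY_k]$,
\[
E[\bar Y_1\cdots\bar Y_k]=
\begin{cases}
n^{-1}\sigma_{12}, & k=2,\\
n^{-2}E[Y_1Y_2Y_3], & k=3,\\
n^{-2}(\sigma_{12}\sigma_{34}+\sigma_{13}\sigma_{24}+\sigma_{14}\sigma_{23})+O(n^{-3}), & k=4,\\
O(n^{-3}), & k=5.
\end{cases}
\]
\end{lemm}
\begin{proof}
Expand the product, and partition the $k$ factors of each term according to the observation they use. A partition with $m$ blocks contributes $n^{-k}\,n(n-1)\cdots(n-m+1)$ times the product of the expectations of its blocks. This vanishes if a block has one element. For $k\le3$ only the one-block partition remains. For $k=4$ there are also the three pairings. For $k=5$ the remaining partitions have $m\le2$.
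\end{proof}

The lemma applies to the entries of $z$. Their summands have finite tenth moments by (C1), since the first summand of $z_I$ is $E[z_I\,|\,X_1]$.

Write $A\doteq B$ if $E[A-B]=O(n^{-3})$. A \emph{form of degree $k$} is a homogeneous polynomial of degree $k$ in the entries of $z$ and of a vector $u$, with nonrandom coefficients that do not depend on $n$. It is written $F(u)$, and $F'(u)$ is its derivative in $u$. The components of $a$ and $b$ are forms of degrees two and three. Since $e$ is part of $z$, $F(e)$ is a polynomial in sample means only.

For a form $F$ of degree $k$, define the divided difference
\[
\Delta F(u)\triangleq\int_0^1F'\bigl(e+\lambda(u-e)\bigr)\,d\lambda .
\]
Its components are forms of degree $k-1$. It satisfies $\Delta F(e)=F'(e)$ and $F(u)-F(e)=\Delta F(u)(u-e)$. Hence \eqref{score} gives the exact identity
\begin{equation}
\label{key}
F(h)=F(e)+\Delta F(h)\,a(h)+\Delta F(h)\,b(h)+\Delta F(h)\,r .
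\end{equation}
The two middle terms on the right are forms of degrees $k+1$ and $k+2$, evaluated at $h$.

\begin{lemm}
\label{reduce}
Let $F$ be a form of degree $k$, and put $v\triangleq a(e)$. Then
\[
F(h)\doteq
\begin{cases}
0, & k=5,\\
F(e), & k=4,\\
F(e)+F'(e)v, & k=3.
\end{cases}
\]
\end{lemm}
\begin{proof}
Let $\delta=|h|+|z|$. By (C1) and H\"older's inequality, $E[(1+|U|)\delta^m]=O(n^{-3})$ for $m=6,7,8$. So forms of degree six or seven may be dropped from \eqref{key}. For $k=3,4,5$, so may the last term, which is bounded by a constant times $(1+|U|)\delta^{k+3}$.

For $k=5$ this leaves $F(h)\doteq F(e)$, and $F(e)\doteq0$ by Lemma \ref{moments}. Thus forms of degree five may be dropped as well, which settles $k=4$. For $k=3$ there remains $F(h)\doteq F(e)+\Delta F(h)a(h)$. The second term has degree four, so it may be replaced by $\Delta F(e)a(e)=F'(e)v$.
\end{proof}

For $F(u)=\frac12\ip uu$, identity \eqref{key} is the difference of two squares,
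\[
\tfrac12\ip hh=\tfrac12\ip ee+\tfrac12\ip{h+e}{a(h)+b(h)+r}.
\]
Inserting this into \eqref{loss} gives $K(\hat\theta)=\tfrac12\ip ee+F_3(h)+F_4(h)+\omega$, where
\[
F_3(u)\triangleq\tfrac12\ip{u+e}{a(u)}-\tfrac16\tau(u,u,u),\qquad
F_4(u)\triangleq\tfrac12\ip{u+e}{b(u)}-\tfrac1{24}\tau(u,u,u,u)
\]
are forms of degrees three and four. By Lemma \ref{reduce},
\begin{equation}
\label{reduced}
K(\hat\theta)-\omega\doteq\tfrac12\ip ee+F_3(e)+F_3'(e)v+F_4(e).
\end{equation}
The first term on the right has expectation $(2n)^{-1}g^*_{ij}g_{ij}$, which is the trace term of \eqref{expan}. By the product rule, the rest is the sum of the following seven expressions:
\begin{align*}
\ip ev&=g^*_{ij}e_i\bigl(z_{jl}e_l+\tfrac12L_{(jlm)}e_le_m\bigr),\\
\ip e{a'(e)v}&=g^*_{ij}e_i\bigl(z_{jl}+L_{(jlm)}e_m\bigr)\bigl(z_{ls}e_s+\tfrac12L_{(lst)}e_se_t\bigr),\\
\ip e{b(e)}&=g^*_{ij}e_i\bigl(\tfrac12z_{jlm}e_le_m+\tfrac16L_{(jlms)}e_le_me_s\bigr),\\
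\tfrac12\ip vv&=\tfrac12g^*_{ij}\bigl(z_{il}e_l+\tfrac12L_{(ilm)}e_le_m\bigr)\bigl(z_{js}e_s+\tfrac12L_{(jst)}e_se_t\bigr),\\
-\tfrac16\tau(e,e,e)&=-\tfrac16\tau_{ijk}e_ie_je_k,\\
-\tfrac12\tau(v,e,e)&=-\tfrac12\tau_{ijk}\bigl(z_{is}e_s+\tfrac12L_{(ist)}e_se_t\bigr)e_je_k,\\
-\tfrac1{24}\tau(e,e,e,e)&=-\tfrac1{24}\tau_{ijkl}e_ie_je_ke_l .
\end{align*}
Every monomial here is a product of three or four centered sample means. By Lemma \ref{moments}, its expectation is, up to $O(n^{-3})$, equal to $n^{-2}$ times the result of the replacement
\begin{gather*}
e_ie_je_k\to L_{ijk},\qquad z_{ij}e_ke_l\to L_{(ij)kl}+\tilde g_{ij}g_{kl},\\
e_ie_je_ke_l\to N_{ijkl},\qquad z_Ie_je_ke_l\to N_{(I)jkl},\qquad z_{ij}z_{kl}e_se_t\to N_{(ij)(kl)st}.
\end{gather*}
This turns the seven expressions into the seven lines of \eqref{coef}, in the same order; in the fourth, the two cross terms are equal. The assertion under (C1) alone is proved.

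Finally, $\omega$ is a homogeneous polynomial of degree five in $(z,h)$, whose coefficients are affine functions of $(U,V)$. Assume (C2), and let $\bar\omega$ be the same polynomial with $(\bar U,\bar V)$ in place of $(U,V)$. Then $\bar\omega\doteq0$ by Lemma \ref{reduce}. By the Cauchy--Schwarz inequality, for a constant $C$,
\[
E|\omega-\bar\omega|\le C\,E\bigl[|U-\bar U|^2+|V-\bar V|^2\bigr]^{1/2}\,E\bigl[(|h|+|z|)^{10}\bigr]^{1/2}=O(n^{-3}).
\]
Hence $E[\omega]=O(n^{-3})$, and \eqref{expan} follows. \qed

\subsection{Proof of \eqref{expan_exp}}
\label{sec:coro}

The second and higher derivatives of $\log g(x;\theta)$ are those of $-\Psi$ and do not depend on $x$. Therefore $L_{(ij)kl}+\tilde g_{ij}g_{kl}$ vanishes, as does every $N$ with a parenthesized group. Moreover,
\[
G^*=\tilde G,\qquad L_{ijk}=\kappa_{ijk},\qquad L_{(ijk)}=\tau_{ijk}=-\kappa^*_{ijk},\qquad L_{(ijkl)}=\tau_{ijkl}=-\kappa^*_{ijkl}.
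\]
In \eqref{coef}, the three contractions of \eqref{expan_exp} thus have the coefficients
\[
-\tfrac12+\tfrac16=-\tfrac8{24},\qquad \tfrac12+\tfrac18-\tfrac14=\tfrac9{24},\qquad -\tfrac16+\tfrac1{24}=-\tfrac3{24},
\]
and no other term remains. \qed

\subsection{Derivation of \eqref{counter}}
\label{sec:example}

Note that $0\le\phi\le|\theta|^5/5$. The divergence from the true distribution to $g(x;\theta)$ is a finite constant plus $\theta^2/2+E[\phi]$, so $\theta_*=0$. The likelihood equation is
\[
\hat\theta+f(\hat\theta)=\bar y,\qquad f(\theta)\triangleq\frac1n\sum_{\nu=1}^n\theta^4\tanh(w_\nu\theta),
\]
where $\bar y\sim N(0,1/n)$ is the sample mean of $y$. The function $f$ is odd, with $|f(\theta)|\le\theta^4$ and $0\le f'(\theta)\le5|\theta|^3$. Hence $|\hat\theta|\le|\bar y|$ and $|\hat\theta-\bar y|\le\bar y^4$.

The fourth derivative of $f$ is an average of values of the bounded function $(t^4\tanh t)^{(4)}$, so $U$ is bounded. The only nonzero entry of $z$ is $e=\bar y$. Thus (C1) holds with moments of every order. The first four derivatives of the log-density at $0$ are those of the $N(\theta,1)$ model, so $G=\tilde G=G^*=1$ and $c=0$.

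Since $0\le t-\log(2-\exp(-t))\le t^2$ for $t\ge0$,
\[
K(\theta)=\tfrac12\theta^2+\tfrac12E_{\theta_*}\bigl[\phi-\log(2-\exp(-\phi))\bigr]=\tfrac12\theta^2+O(\theta^{10})
\]
uniformly on $\mathbb{R}$. Together with $|f(\hat\theta)-f(\bar y)|\le5|\bar y|^7$, this gives
\[
K(\hat\theta)=\tfrac12\bar y^2-\bar yf(\bar y)+O(\bar y^8+\bar y^{10}).
\]
The first and last terms have expectations $(2n)^{-1}$ and $O(n^{-4})$. By independence and $P(w\ge n^{1/2})=n^{-1/4}$,
\[
E[\bar yf(\bar y)]\ge n^{-5/2}\tanh(1)\,P\bigl(|\bar y|\ge n^{-1/2}\bigr)\,P\bigl(w\ge n^{1/2}\bigr)=\gamma n^{-11/4},
\]
where $\gamma>0$ does not depend on $n$. \qed

\end{document}
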